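# Minimax Regret of Asynchronous Federated Online Learning under a Communication Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial online learning by $M$ clients that share a server. One client is active in each round, in an order chosen by the adversary. There is no clock and no broadcast, and only the active client can start an exchange with the server. With $K$ actions and $T$ rounds of full-information feedback, the minimax regret is $\Theta(\sqrt{T\ln K})$ if the clients always contact the server and $\Theta(\sqrt{MT\ln K})$ if they never do. Existing communication-efficient algorithms for this protocol require stochastic losses.

We determine the adversarial minimax regret under a budget of $B\le T/8$ contacts. It is
$$\min\Big\{\sqrt{MT\ln K},\ \sqrt{T\ln K}+\frac{MT\ln K}{B}\Big\},$$
up to constants and a factor $\ln^2(T/B)$ in the last term. In particular, $\widetilde O(M\sqrt T)$ contacts give the centralized regret. Under bandit feedback, the minimax regret is $\widetilde\Theta(\sqrt{KT}+MT/B)$ whenever $B\ge\sqrt{MT}$. One efficient framework gives both upper bounds and never exceeds the budget. Randomized communication is essential: with deterministic triggers, even $T/8$ contacts leave the regret at $\Omega(\sqrt{MT})$.

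## 1 Introduction

In online learning with $K$ actions, a learner picks an action in each of $T$ rounds and pays a loss set by an adversary. Its *regret* is its total loss minus that of the best fixed action. The optimal regret is $\Theta(\sqrt{T\ln K})$ when all losses are revealed after each round (Cesa-Bianchi & Lugosi, 2006). It is $\widetilde\Theta(\sqrt{KT})$ when only the loss of the chosen action is revealed (Auer et al., 2002). Throughout, a tilde hides factors polylogarithmic in $K$ and $T$.

In federated applications, the rounds are spread over $M$ clients, such as phones, that pool their data through a server. A client is reachable only while it is in use, and it cannot tell how many rounds have taken place elsewhere. This leads to the *asynchronous* protocol, in which only the active client may contact the server. For stochastic rewards, He et al. (2022) obtain the centralized regret in this protocol with a number of contacts polylogarithmic in $T$.

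Much less is known for adversarial losses. Independent learners have regret $O(\sqrt{MT\ln K})$, and Kanade et al. (2012) asked how this improves with communication. For $T\ge 2M^{2.3}$ and $0<\alpha<1/5$, they obtain regret $O(\sqrt{M^{5(1+\alpha)/6}T}\,\ln K)$ with $O(T/M^\alpha)$ messages. Their communication is linear in $T$, and their algorithm needs a global round counter or broadcasts. They single out communication of the form $T^{1-\delta}f(M)$ as a difficult open problem.

Asynchrony rules out the natural remedies. A server able to interrupt the clients could announce each action change of a low-switching algorithm (Geulen et al., 2010), but our server cannot. Periodic contacts create a delay of order $MT/B$, for which the delayed-feedback rate (Weinberger & Ordentlich, 2002) is no better than $\sqrt{MT}$. To our knowledge, no asynchronous algorithm was known to improve on independent learning with $o(T)$ contacts.

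**Our Contributions.** We characterize the tradeoff between regret and communication in the asynchronous protocol (see Table 1).

**(i)** Under full-information feedback, we determine the minimax regret for every budget $B\le T/8$, including its dependence on $K$, up to a factor $\ln^2(T/B)$ (Section 3). Regret $O(\sqrt{T\ln K})$ is attained with $O(M\sqrt{T\ln K}\ln^2T)$ contacts. This also gives communication of the form requested by Kanade et al., without a clock or broadcasts.

**(ii)** We design a framework that attains the upper bound (Section 4). Its contact times do not depend on the losses, and each message holds $O(K)$ numbers. Under bandit feedback, it is optimal up to logarithmic factors for $B\ge\sqrt{MT}$.

**(iii)** We show that the type of contact matters. Deterministic triggers, and contacts made only after playing, both leave the regret at $\Omega(\sqrt{MT})$.

*Table 1. Minimax regret for $\sqrt{MT}\le B\le T/8$.*

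| Feedback | Communication | Minimax regret |
|---|---|---|
| Full information | Only after playing | $\widetilde\Theta(\sqrt{MT})$ |
| Full information | Deterministic | $\widetilde\Theta(\sqrt{MT})$ |
| Full information | Randomized | $\widetilde\Theta(\sqrt T+MT/B)$ |
| Bandit | Randomized | $\widetilde\Theta(\sqrt{KT}+MT/B)$ |

## 2 Problem Setup

Write $[n]=\{1,\dots,n\}$. Let $\mathbf e_a$ be the $a$-th basis vector, and let $\mathrm{clip}_r$ be the projection onto $[-r,r]$.

There are $M$ clients, one server, and $K\ge2$ actions. Before the game, an oblivious adversary fixes a *schedule* $i_1,\dots,i_T\in[M]$ and losses $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$, client $i_t$ takes the following steps.

1. It may contact the server.
2. It plays an action $X_t\in[K]$.
3. It observes $\ell_t$ (*full-information feedback*) or only $\ell_t[X_t]$ (*bandit feedback*).
4. It may contact the server again.

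A *contact* is one message to the server and one reply. No other communication takes place. All parties know $M,K,T$ and the budget $B$, but nobody is told the index $t$ or the schedule.

The worst-case regret of an algorithm $\pi$ is
$$R_T^\pi=\sup_{i_{1:T},\,\ell_{1:T}}\left(\mathbb E\sum_{t=1}^T\ell_t[X_t]-\min_{a\in[K]}\sum_{t=1}^T\ell_t[a]\right).$$
The minimax regret $R_T^*$ is the infimum of $R_T^\pi$ over algorithms that always make at most $B$ contacts.

We assume $T\ge M\log_2K$ and $1\le B\le T/8$. Since $2T$ contacts simulate any centralized algorithm, the restriction on $B$ omits only a constant-factor range of budgets.

## 3 Asynchronous Learning with Full Information under a Contact Budget

### 3.1 Minimax Regret

**Theorem 1.** *Under full-information feedback,*
$$R_T^*=\Omega\left(\min\left\{\sqrt{MT\ln K},\ \sqrt{T\ln K}+\frac{MT\ln K}{B}\right\}\right)$$
*and*
$$R_T^*=O\left(\min\left\{\sqrt{MT\ln K},\ \sqrt{T\ln K}+\frac{MT\ln K}{B}\ln^2\frac TB\right\}\right).$$

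*Remark 1.* Up to logarithmic factors, there are three regimes. Fewer than $\sqrt{MT}$ contacts do not improve on independent learning. Between $\sqrt{MT}$ and $M\sqrt T$ contacts, the regret falls as $MT/B$. Beyond $M\sqrt T$, it equals the centralized regret.

### 3.2 Lower Bound

**Proposition 1.** *Let $k=\lfloor\log_2K\rfloor$. Suppose that, on every input, $\pi$ makes at most $B$ contacts in Step 1 in expectation. Then*
$$R_T^\pi\ge\max\left\{\frac{\sqrt{kT}}{6},\ \min\left\{\frac{\sqrt{MkT}}{12},\frac{MkT}{64B}\right\}\right\}.$$
*This holds even with a global clock, shared randomness, and messages of unlimited size.*

The full proof is in Appendix A.

*Proof Sketch.* Divide time into blocks in which each client is active once. With probability $p$, a block favors a random set of actions in all of its $M$ rounds. Otherwise it is neutral. A client must decide whether to make a contact before it knows anything about the current block, so each contact is worth at most $p/2$. The best action gains order $\sqrt{pMkT}$. It remains to optimize $p$. ∎

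### 3.3 Insights from the Lower Bound

Proposition 1 counts only contacts made *before* playing. An algorithm that communicates only after playing therefore has regret $\Omega(\sqrt{MT\ln K})$, however often it communicates.

Contacts must also be unpredictable. Say that a full-information algorithm has *deterministic communication* if every contact decision and every message is a deterministic function of the sender's past observations and received messages. Its actions may still be random.

**Proposition 2.** *Every algorithm with deterministic communication and at most $T/8$ contacts has $R_T^\pi\ge\sqrt{MT}/14$.*

This result, also proved in Appendix A, covers both periodic synchronization and threshold rules.

### 3.4 Questions about Algorithm Design

With few contacts, most trends in the losses end before most clients hear of them. The learner must make up for them by following a random fraction of the trends closely. Two questions arise.

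**(Q1)** *A client's information can be arbitrarily old without the client knowing it. Can the resulting errors be paid for under every schedule?*

**(Q2)** *Under bandit feedback, following a trend changes what is observed. Does the same approach still work?*

The next section answers both positively.

## 4 Learning Algorithms and Upper Bounds

### 4.1 Algorithmic Framework

The framework takes an integer $J\ge1$ and a scale $H>0$. Set
$$m=2^J,\quad \epsilon=\frac1{20J},\quad \lambda=\frac{1-2\epsilon}{1+6\epsilon},\quad D=10H,\quad \beta=2^{-11},\quad \eta=\frac\beta D.$$
For $0\le j\le J$, set $r_j=2^{j-J}H$ and $d_j=\epsilon r_j$. We do not optimize constants. There are three components.

**Random Multi-scale Batching.** Each client cuts its own active rounds into consecutive *batches* of $m$ rounds. A batch receives a *level* $j\in\{0,\dots,J\}$ and is cut into *mini-batches* of $2^j$ rounds. The client contacts the server before the first round of each mini-batch (*opening* it) and after the last round (*closing* it). A batch opens with its first mini-batch and closes with its last.

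The server numbers the batches in order of opening. There are at most $T/m+M$ of them. Take a complete binary tree with $m$ leaves, and assign $q=\lceil(T/m+M)/m\rceil$ consecutive numbers to each leaf, from left to right. The server draws one uniformly random leaf $\tau$. The level of a batch is the height of the lowest common ancestor of its leaf and $\tau$, where leaves have height $0$.

For $1\le j\le J+1$, a *$j$-window* is the set of batches under a node of height $j-1$. The $0$-windows are the same as the $1$-windows. The number of $j$-windows is
$$n_0=2^J,\qquad n_j=2^{J-j+1}\quad(j\ge1).$$
For each $j\le J$, the batches of level $j$ form a uniformly random $j$-window.

**Lazy Exponential Weights.** Each batch receives a base distribution $w$ when it opens. In round $t$, the client forms a loss estimate $\widehat\ell_t$, specified later, and the *signal*
$$g_t[a]=\langle w,\widehat\ell_t\rangle-\widehat\ell_t[a].$$
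The server keeps the total signal $S$ of the closed batches, an anchor vector $Q$, and weights $u[a]=e^{\eta Q[a]}$. It refreshes $Q[a]$ only when $S[a]$ has drifted by $D$, and we then say that $a$ *moves*. It also keeps a normalizer $U\ge\|u\|_1$.

A *segment* of action $a$ is a maximal period in which $a$ does not move and $U$ does not change. For each action, a batch *belongs* to the segment that was current when the batch opened.

**Paired Trackers.** A *tracker* of radius $r$ starts at $z=0$ and processes an input $y$ by $z\leftarrow\mathrm{clip}_r(z+y)$. For each segment and level $j$, the server keeps two trackers $z^+,z^-$ with radii
$$(r_0^+,r_0^-)=(r_0,0),\qquad (r_j^+,r_j^-)=(r_j-d_j,\ r_{j-1}+d_j)\quad(j\ge1).$$
The difference $z^+-z^-$ is used to bet on the signal. It changes only when a tracker is clipped.

---

**Algorithm 1: Lazy Exponential Weights with Paired Trackers**

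**Initialization:** draw $\tau$, and set $S=Q=0$ and $U=K$.

1. **When a batch opens,** the server determines its level $j$. It records $w=u/\|u\|_1$, the *stakes* $\sigma=u/(4U)$, and the current segment of each action.
2. **When a mini-batch opens,** the server reads, for each $a$, the level-$j$ trackers of the recorded segment. It sets
$$\theta[a]=\frac{n_j\lambda^j}{3H}(z^+-z^-),\qquad x=w+\sum_a\sigma[a]\theta[a](\mathbf e_a-w),$$
and sends $j,w,x$ to the client.
3. **In each round** of the mini-batch, the client draws $X_t\sim x$ and computes $g_t$.
4. **When a mini-batch closes,** the client sends its total signal $y$. For each $a$, the server feeds $y[a]$ to the two trackers read in Line 2.
5. **When a batch closes,** the server adds its total signal to $S$. For every $a$ with $|S[a]-Q[a]|\ge D$, it sets $Q[a]\leftarrow S[a]$. It then doubles $U$ as long as $U<\|u\|_1$.

---

Write $w_t,\sigma_t,\theta_t,x_t$ for the values used in round $t$. Since $r_j^++r_j^-\le\frac32r_j$ and $n_jr_j\le2H$, we have $|\theta_t[a]|\le1$. Also $\sigma_t\le w_t/4$. Hence $x_t$ is a probability distribution, and
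$$\tfrac12w_t\le x_t\le\tfrac32w_t. \tag{1}$$

Level $j\ge1$ has at most $2^{j-1}q$ batches, each with at most $2^{J-j}$ mini-batches. It therefore uses at most $qm$ contacts. Level $0$ uses at most $2qm$. Thus, on every run,
$$\text{number of contacts}\le(J+2)\left(\frac Tm+M+m\right). \tag{2}$$

### 4.2 Instantiation via Full-information Feedback

Let $\pi_{\rm full}$ be Algorithm 1 with $\widehat\ell_t=\ell_t$ and $H=\max\{160JMm,\sqrt{T/\ln K}\}$.

**Proposition 3.** $R_T^{\pi_{\rm full}}=O\big(\sqrt{T\ln K}+JMm\ln K\big)$.

The full proof is in Appendices B and C. Choosing $m$ of order $(T/B)\ln(T/B)$ gives Theorem 1 (Appendix D) and answers **(Q1)**.

*Proof Sketch.* Let $V_r$ be the total amount removed by clipping when a tracker of radius $r$ processes a signal.

**Step 1: Analyzing one level.** Betting with a tracker earns about $rV_r$ minus half the sum of the squared inputs. For a pair of trackers the squares cancel, so level $j$ earns about $r_jV_{r_j}-r_{j-1}V_{r_{j-1}}$. A change of the bet is missed in at most $M2^j$ rounds, however long a client sleeps. Staleness therefore changes the two coefficients only by factors $1\pm O(\epsilon)$.

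**Step 2: Summing over levels.** After averaging over $\tau$, the gains telescope. The factors $\lambda^j$ absorb the staleness and lose only a constant overall. The bets earn a constant fraction of every trend of size $D$, weighted by its stake, at a total cost of $O(H+T/H)$.

**Step 3: Paying for laziness.** Each move adds $O(\beta D)$ times its stake to the regret bound of the base distributions. The trend behind that move earns $\Omega(D)$ times the stake. Since $\beta$ is small, the gain covers the cost. ∎

### 4.3 Instantiation via Bandit Feedback

Averaging over $\tau$ requires the signals to be independent of $\tau$. We ensure this by discarding some observations. After playing $X_t$, the client sets $Y_t=X_t$ with probability $w_t[X_t]/(2x_t[X_t])$, which is at most $1$ by (1). Otherwise it sets $Y_t=\bot$. Define
$$\widehat\ell_t[a]=\frac{2\ell_t[a]\,\mathbb I\{Y_t=a\}}{w_t[a]+\gamma},\qquad \gamma=\frac{4\xi}{d_J},\qquad \xi=\ln(3T^5).$$
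Let $\pi_{\rm b}$ be Algorithm 1 with these estimates and $H=\max\{160JMm,\sqrt{J\xi KT/\ln K}\}$.

**Proposition 4.** *If $K\le T$ and $m\le T$, then $R_T^{\pi_{\rm b}}=O\big(\sqrt{JKT\ln K\ln T}+JMm\ln K\big)$.*

The proof is in Appendix C. This answers **(Q2)** and gives our second characterization.

**Theorem 2.** *Under bandit feedback, if $K\le T$ and $\sqrt{MT}\le B\le T/8$, then*
$$R_T^*=\widetilde\Theta\left(\sqrt{KT}+\frac{MT}{B}\right).$$

*Remark 2.* In this range, the feedback type affects only the centralized term. Up to logarithmic factors, limited communication costs $MT/B$ under both types.

## 5 Related Work

**Distributed Experts.** The closest work is Kanade et al. (2012). Their algorithm synchronizes fully on a random subset of blocks, and the gains there offset the batching error elsewhere. We use this principle at all scales. Our lower bounds also use their device of repeating one loss vector across the clients. Their coordinator may initiate messages, so our upper bounds apply to their site prediction model, while our communication lower bounds do not. Jia et al. (2024) and Woodruff & Zhou (2026) study a different problem, in which the coordinator acts and each loss is aggregated across servers.

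**Asynchronous Federated Bandits.** Li & Wang (2022) and He et al. (2022) give event-triggered algorithms for linear bandits. Fan et al. (2023) allow adversarial action sets. All three assume stochastic rewards. Cesa-Bianchi et al. (2020) consider adversarial losses with asynchronous activations, but feedback is shared with neighbors in every round.

**Online Learning with Switching Costs.** Cesa-Bianchi et al. (2026) use a random dyadic switching rate to gain on every time scale. Those gains pay for the second-order term of exponential weights, as our bets do. Their setting has a single learner and no stale information. Cheng et al. (2023) run a low-switching algorithm on estimates that are independent of its action randomness, so that the estimates can be treated as fixed. Section 4.3 uses the same kind of decoupling.

**Other Related Work.** The quantity $V_r$ is a form of truncated variation. The optimality of clipping in Lemma 2 is known in that literature (e.g., Łochowski, 2013), and we include a short proof. Sampling a term of a telescoping sum is the debiasing method of Rhee & Glynn (2015). The parameter $\gamma$ is the implicit exploration of Kocák et al. (2014). Rare informative rounds also drive the lower bound of Russo et al. (2024) for best-action queries.

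## 6 Conclusion

Asynchronous clients can match a centralized learner on adversarial losses with $\widetilde O(M\sqrt T)$ contacts. Under full information, our tradeoff is tight up to a factor $\ln^2(T/B)$. We leave open whether this factor can be removed. Our bandit characterization does not cover $B<\sqrt{MT}$, and all our guarantees concern expected regret against an oblivious adversary.

## A Proofs of Propositions 1 and 2

It suffices to give a distribution over inputs, independent of the learner's randomness, with the stated expected regret. We use the following consequence of Hölder's inequality:
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}. \tag{3}$$
Call $\frac12-\ell_t[a]$ the *advantage* of action $a$ in round $t$.

**Proof of Proposition 1.** Let $N=\lfloor T/(Mk)\rfloor\ge1$, so that $MkN\ge T/2$. Divide the first $MkN$ rounds into $k$ stretches of $N$ blocks each. Every client is active exactly once per block. All losses in the remaining rounds equal $1/2$.

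Choose a surjection $v:[K]\to\{-1,1\}^k$. Define $\mu$ and $p$ by
$$\sqrt\mu=\min\{\sqrt N,\ T/(8B)\}\ge1,\qquad p=\mu/N.$$
For each block $b$, independently draw $\chi_b\in\{-1,0,1\}$ with $\mathbb P(\chi_b=1)=\mathbb P(\chi_b=-1)=p/2$. If $b$ lies in stretch $l$, set $\ell_t[a]=(1-\chi_bv_l(a))/2$ throughout the block.

Consider a round $t$ of block $b$, and let $E_t$ be the event that the client makes a contact before playing. The client has observed and received nothing since the block began. Hence $E_t$, together with the action played when $E_t$ fails, is independent of $\chi_b$. The learner's expected advantage in this round is therefore at most $\frac p2\mathbb P(E_t)$. Its total expected advantage is at most
$$pB/2\le Mk\mu B/T\le Mk\sqrt\mu/8.$$

Let $X$ be the sum of the $\chi_b$ in one stretch. Then $\mathbb EX^2=\mu$ and $\mathbb EX^4\le\mu+3\mu^2\le4\mu^2$. By (3), $\mathbb E|X|\ge\sqrt\mu/2$. Since $v$ is onto, the best action has expected advantage $\frac{Mk}2\mathbb E|X|\ge Mk\sqrt\mu/4$. The regret is thus at least
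$$\frac{Mk\sqrt\mu}{8}\ge\min\left\{\frac{\sqrt{MkT}}{12},\frac{MkT}{64B}\right\}.$$

Finally, repeat the construction with $p=1$ and $\lfloor T/k\rfloor$ one-round blocks per stretch. No contact reveals anything about the current loss, so the learner's expected advantage is zero. The regret is at least $\frac k4\sqrt{\lfloor T/k\rfloor}\ge\sqrt{kT}/6$. ∎

**Proof of Proposition 2.** Use one stretch of $N=\lfloor T/M\rfloor$ blocks of $M$ rounds, a surjection $v:[K]\to\{-1,1\}$, and uniform signs $\chi_b$. Make one change: in every round with a contact before playing, set all losses to $1/2$. Communication is deterministic, so this sequence can be generated before the game. The learner's expected advantage is zero.

Let $M_b$ be the number of unchanged rounds in block $b$. It is determined by $\chi_1,\dots,\chi_{b-1}$, and $\sum_bM_b\ge MN-T/8\ge\frac34MN$. For $X=\sum_bM_b\chi_b$, Cauchy–Schwarz gives
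$$\mathbb EX^2=\mathbb E\sum_bM_b^2\ge M^2N/2.$$
Adding block $b$ increases the fourth moment by at most $6(b-1)M^4+M^4$, so $\mathbb EX^4\le3M^4N^2$. By (3), the regret is
$$\tfrac12\mathbb E|X|\ge\frac{M\sqrt N}{2\sqrt{24}}\ge\frac{\sqrt{MT}}{14}.\qquad∎$$

## B Analysis of Algorithm 1

In this appendix, fix the schedule and the sequence $\widehat\ell_1,\dots,\widehat\ell_T$. Batches open and close at times determined by the schedule, and Line 5 uses only batch totals. Therefore **the base distributions, stakes, signals and segments do not depend on $\tau$.** For the analysis, close all unfinished mini-batches and batches after round $T$, in order of client index.

We identify a segment $I$ of action $a$ with the set of rounds in the batches belonging to it. This set may be empty. Let $\sigma_I$ be the value of $u[a]/(4U)$ during the segment, and define
$$S_I=\sum_{t\in I}g_t[a],\qquad \Sigma=\sum_I\sigma_I,\qquad A_1=\sum_t\|g_t\|_1,\qquad A_2=\sum_{t,a}\sigma_t[a]g_t[a]^2.$$
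Sums over $I$ range over all segments of all actions.

Cut each client's rounds into consecutive runs of length $2^j$. Level-$j$ mini-batches are such runs. Let $F_{j,t}$ be the set of all rounds, past or future, in runs that have begun by round $t$ and were not completed before round $t$. This set depends only on the schedule, and $|F_{j,t}|\le M2^j$. The level-$j$ mini-batches open at any one moment lie in a single $F_{j,t}$. Likewise, the batches open at any one moment lie in a single $F_{J,t}$.

We assume throughout this appendix that, for some $\xi\ge0$,
$$\sum_{s\in F_{J,t}}|g_s[a]|\le d_J, \tag{A1}$$
$$\sum_{s\in F_{j,t}\cap I}|g_s[a]|\le d_j+\frac{\xi}{\sigma_I} \tag{A2}$$
for all $t$, all $a$, all $1\le j\le J$, and all segments $I$ of $a$.

**Lemma 1.** *For every action $a^*$,*
$$\mathbb E_\tau\sum_t\big(\langle x_t,\widehat\ell_t\rangle-\widehat\ell_t[a^*]\big)\le O(H\ln K)+\mathcal E,\qquad\text{where}\quad \mathcal E=\frac{A_2}{6H}+\frac{2J\xi A_1}{H}.$$

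By the definition of $x_t$, the left-hand side equals
$$\sum_tg_t[a^*]-\Gamma,\qquad\text{where}\quad\Gamma=\mathbb E_\tau\sum_{t,a}\sigma_t[a]\theta_t[a]g_t[a]. \tag{4}$$
We bound $\Gamma$ in B.1–B.3 and prove Lemma 1 in B.4.

### B.1 Trackers

For a real sequence $y=(y_1,\dots,y_n)$ and $r\ge0$, define
$$V_r(y)=\min\Big\{\|c\|_1:\ \Big|\sum_{s\le v}(y_s-c_s)\Big|\le r\text{ for all }v\le n\Big\}.$$
Equivalently, $V_r(y)$ is the least total variation of a path that starts at $0$ and stays within $r$ of the running sum of $y$. Allowing this path to change at additional moments does not lower the minimum, by the triangle inequality.

**Lemma 2.**

*(a) We have $|\sum_sy_s|-r\le V_r(y)\le\|y\|_1$. For $r>0$ and $\zeta\ge0$,*
$$V_r(y)\le V_{r+\zeta}(y)+\frac\zeta r\|y\|_1.$$

*(b) Let $z_0=0$, $z_s=\mathrm{clip}_r(z_{s-1}+y_s)$, and $c_s=z_{s-1}+y_s-z_s$. Then $|c_s|\le|y_s|$, $\|c\|_1=V_r(y)$, and*
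$$\sum_sz_{s-1}y_s=rV_r(y)+\tfrac12z_n^2+\tfrac12\sum_sc_s^2-\tfrac12\sum_sy_s^2. \tag{5}$$

*Proof.* (a) The first two bounds follow from the constraint at $v=n$ and from the choice $c=y$. If $c$ is feasible for radius $r+\zeta$, then $\alpha c+(1-\alpha)y$ is feasible for radius $r$, where $\alpha=r/(r+\zeta)$. Since $1-\alpha\le\zeta/r$, the last bound follows.

(b) The bound $|c_s|\le|y_s|$ holds because $|z_{s-1}|\le r$. The sequence $c$ is feasible. Let $c'$ be any feasible sequence, with residuals $z'_v=\sum_{s\le v}(y_s-c'_s)\in[-r,r]$. The point $z_s$ lies between $z_{s-1}+y_s$ and $z'_s$. Hence
$$|c_s|+|z_s-z'_s|=|z_{s-1}+y_s-z'_s|\le|z_{s-1}-z'_{s-1}|+|c'_s|.$$
Summing gives $\|c\|_1\le\|c'\|_1$. Finally, $z_sc_s=r|c_s|$, so
$$(z_{s-1}+y_s)^2=z_s^2+2r|c_s|+c_s^2.$$
Expanding and summing proves (5). ∎

### B.2 The Gain of One Level

A *$j$-piece* is a nonempty intersection of a segment with a $j$-window. Let $\mathcal P_j$ be the collection of $j$-pieces, so $\mathcal P_{J+1}$ consists of the nonempty segments. A piece $P$ inherits an action $a$ and a stake $\sigma_P$ from its segment. Let $g_P$ be the sequence $(g_t[a])_{t\in P}$ in time order.

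For $j\le J$ and $P\in\mathcal P_j$, suppose that the window of $P$ receives level $j$. Define
$$G_j(P)=\sum_{t\in P}(z^+-z^-)\,g_t[a],$$
where the trackers are read at the opening of the mini-batch containing $t$. These trackers receive exactly the mini-batch totals of $P$. Thus $G_j(P)$ does not otherwise depend on $\tau$.

**Lemma 3.** *For $P\in\mathcal P_0$, we have $G_0(P)\ge r_0V_{r_0}(g_P)-\frac12\|g_P\|_2^2$. For $1\le j\le J$ and $P\in\mathcal P_j$,*
$$G_j(P)\ge(1-2\epsilon)r_jV_{r_j}(g_P)-(1+6\epsilon)r_{j-1}V_{r_{j-1}}(g_P)-\frac{r_j^2}2-\frac{6\xi}{\sigma_P}\|g_P\|_1.$$

*Proof.* At level $0$, each mini-batch opens and closes in the same round, and $z^-=0$. The first claim follows from (5).

Now let $j\ge1$, $\zeta=\xi/\sigma_P$ and $\delta=d_j+\zeta$. By (A2), the mini-batches of $P$ that are open at any one moment carry total absolute signal at most $\delta$. Let $y$ list the mini-batch totals of $P$ in order of closing. Then $|y_s|\le\delta$ and $\|y\|_1\le\|g_P\|_1$.

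At every moment, the signal incurred so far and the signal reported so far differ by at most $\delta$. A path within $r$ of one running sum is therefore within $r+\delta$ of the other. For all $r\ge0$, this gives
$$V_{r+\delta}(g_P)\le V_r(y),\qquad V_{r+\delta}(y)\le V_r(g_P). \tag{6}$$

Write $V^\pm=V_{r_j^\pm}(y)$ and $\Delta_s=z_s^+-z_s^-$. Let $c_s^\pm$ be the amounts clipped from the two trackers. Subtract the two instances of (5). The terms $\sum_sy_s^2$ cancel, and $\sum_s(c_s^-)^2\le\delta V^-$. Hence
$$\sum_s\Delta_{s-1}y_s\ge r_j^+V^+-(r_j^-+\delta)V^--\tfrac12r_j^2.$$

Suppose that mini-batch $s$ opened after $o(s)$ mini-batches of $P$ had closed. Then $G_j(P)=\sum_s\Delta_{o(s)}y_s$. Since $\Delta_v-\Delta_{v-1}=c_v^--c_v^+$,
$$\Big|G_j(P)-\sum_s\Delta_{s-1}y_s\Big|\le\sum_v(|c_v^+|+|c_v^-|)\sum_{s:\,o(s)<v<s}|y_s|\le\delta(V^++V^-).$$
The last step holds because every mini-batch in the inner sum is open at the $v$-th closing.

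Combine the last two displays, substitute the radii, and use $V^\pm\le\|g_P\|_1$. This gives
$$G_j(P)\ge(1-2\epsilon)r_jV^+-(1+6\epsilon)r_{j-1}V^--\tfrac12r_j^2-3\zeta\|g_P\|_1. \tag{7}$$
We have $r_j^++\delta=r_j+\zeta$, $\ r_j^-+\zeta=r_{j-1}+\delta$, and $r_j^-\ge r_j/2$. By (6) and Lemma 2(a),
$$V^+\ge V_{r_j+\zeta}(g_P)\ge V_{r_j}(g_P)-\frac{\zeta}{r_j}\|g_P\|_1,$$
$$V^-\le V_{r_{j-1}+\delta}(y)+\frac{2\zeta}{r_j}\|g_P\|_1\le V_{r_{j-1}}(g_P)+\frac{2\zeta}{r_j}\|g_P\|_1.$$
Both $(1-2\epsilon)r_j$ and $(1+6\epsilon)r_{j-1}$ lie in $[0,r_j]$. Substituting into (7) completes the proof. ∎

### B.3 Summing over Levels

**Lemma 4.** $\ \Gamma\ge\frac16\sum_I\sigma_I|S_I|-\frac H2(\Sigma+1)-\mathcal E$.

*Proof.* We first record two facts about a *cut* between consecutive batch numbers.

**Fact 1.** *The segments split by one cut have total stake at most $1/4$.*

The batches of a segment have consecutive numbers. Every split segment therefore contains the last batch before the cut, and the stakes of that batch sum to at most $1/4$.

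**Fact 2.** *If a cut splits a piece $P$ into an earlier part $P'$ and a later part $P''$, then*
$$V_r(g_P)\le V_r(g_{P'})+V_r(g_{P''})+r+d_J.$$

Let $t^*$ be the first round of $P''$. The rounds of $P'$ after $t^*$ lie in batches open at $t^*$, so they carry absolute signal at most $d_J$ by (A1). On those rounds, take the correction $c_t$ equal to the signal. On the earlier rounds of $P'$, use an optimal correction for $P'$. On $P''$, use an optimal correction for $P''$, and add to $c_{t^*}$ the residual accumulated before $t^*$. That residual has absolute value at most $r$. The resulting sequence is feasible for $P$ and has the claimed cost.

For $0\le j\le J$, define
$$W_j=r_j\sum_{P\in\mathcal P_j}\sigma_PV_{r_j}(g_P),\qquad W'_j=r_j\sum_{P\in\mathcal P_{j+1}}\sigma_PV_{r_j}(g_P).$$
Then $W'_0=W_0$. For $j\ge1$, the $j$-windows are obtained by cutting each of the $2^{J-j}$ many $(j+1)$-windows once. Since $2^{J-j}r_j=H$, Facts 1 and 2 give
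$$W'_j-W_j\le\tfrac H4(r_j+d_J). \tag{8}$$
The right-hand sides sum to at most $H^2$ over $1\le j\le J$.

Fact 1 also gives $\sum_{P\in\mathcal P_j}\sigma_P\le\Sigma+n_j/4$. Therefore
$$\sum_{j=1}^J\frac{r_j^2}2\sum_{P\in\mathcal P_j}\sigma_P\le H^2\Sigma+\frac{H^2}2. \tag{9}$$

Each $j$-window receives level $j$ with probability $1/n_j$. By the definition of $\theta$,
$$3H\Gamma=\sum_{j=0}^J\lambda^j\sum_{P\in\mathcal P_j}\sigma_PG_j(P).$$
Apply Lemma 3 and (9), using $\lambda\le1$ and $\lambda^j(1+6\epsilon)=\lambda^{j-1}(1-2\epsilon)$. We obtain
$$3H\Gamma\ge(1-2\epsilon)\Big(\lambda^JW'_J-\sum_{j=0}^J\lambda^j(W'_j-W_j)\Big)-H^2\Sigma-\frac{H^2}2-\frac{A_2}2-6J\xi A_1.$$
Since $\lambda\ge1-8\epsilon$, we have $(1-2\epsilon)\lambda^J\ge1-10J\epsilon=\frac12$. By Lemma 2(a), $W'_J\ge H\sum_I\sigma_I|S_I|-H^2\Sigma$. Together with (8), these yield
$$3H\Gamma\ge\frac H2\sum_I\sigma_I|S_I|-\frac32H^2(\Sigma+1)-\frac{A_2}2-6J\xi A_1.$$
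Dividing by $3H$ proves the lemma. ∎

### B.4 Proof of Lemma 1

**Step 1: Bounding the total weight.** Define
$$\Psi=\sum_au[a]\big(1+\eta(S[a]-Q[a])\big),\qquad Z=K+8\beta^2\sum_{\text{moves so far}}u[a],$$
where each move contributes the weight of its action just before the move. Initially $\Psi=Z=K$. We claim that $\Psi\le Z$ after every execution of Line 5.

At a move of $a$, let $s=\eta(S[a]-Q[a])$. By (A1), $|s|\le\eta(D+d_J)\le2\beta$. The move increases $\Psi$ by $u[a](e^s-1-s)\le4\beta^2u[a]$. It changes $u[a]$ by at most $4\beta u[a]$.

When a batch total $y$ is added to $S$, the potential changes by $\eta\langle u,y\rangle$. Let $u^\circ$ be the weight vector at the opening of that batch. Since $\langle w_t,g_t\rangle=0$, we have $\langle u^\circ,y\rangle=0$. The change therefore equals $\eta\langle u-u^\circ,y\rangle$.

Expand $u-u^\circ$ over the moves made while the batch was open. By (A1), the batches open at a given move of $a$ carry absolute signal at most $d_J$ in coordinate $a$. Over all batches, this move contributes at most $\eta d_J\cdot4\beta u[a]\le4\beta^2u[a]$. This proves the claim.

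After Line 5, $|S[a]-Q[a]|<D$ for all $a$, so $\Psi\ge\|u\|_1/2$. Since $Z$ is nondecreasing, it follows that
$$\|u\|_1\le2Z,\qquad U\le4Z. \tag{10}$$
Let $L=\ln(Z/K)\ge0$, evaluated after the last closing. At that time $S=\sum_tg_t$ and $e^{\eta Q[a^*]}\le2Z$. Hence
$$\sum_tg_t[a^*]\le\frac{10H}\beta\big(\ln(2K)+L\big)+10H. \tag{11}$$

**Step 2: Bounding the total stake from below.** Each move of $a$ ends a distinct segment of $a$. By (10), its stake is at least $u[a]/(16Z)$, with both values taken before that closing. Thus, if a closing raises $Z$ by $\Delta Z$, it ends segments of total stake at least $\Delta Z/(128\beta^2Z)$. Using $\Delta Z/Z\ge\ln(1+\Delta Z/Z)$ and summing, we get
$$\Sigma\ge\frac L{128\beta^2}. \tag{12}$$

**Step 3: Converting stake into gain.** Call a maximal period of constant $U$ a *phase*. By (10), there are at most $3+2L$ phases. The first segments of the $K$ actions in a phase are current at the same time, so their total stake is at most $1/4$. The same holds for the last segments.

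Every other segment $I$ begins and ends with consecutive moves of its action. The batches *closed* between these moves have total signal at least $D$ in absolute value. They differ from the batches *opened* between the moves only by batches open at one of the two endpoints. By (A1),
$$|S_I|\ge D-2d_J\ge9H.$$
Lemma 4 now gives
$$\Gamma\ge\frac{3H}2\Big(\Sigma-\frac{3+2L}2\Big)-\frac H2(\Sigma+1)-\mathcal E\ge H\Sigma-2HL-3H-\mathcal E.$$

**Step 4: Combining the bounds.** By (11) and (12), the quantity in (4) is at most
$$\frac{10H}\beta\ln(2K)+13H+HL\Big(\frac{10}\beta+2-\frac1{128\beta^2}\Big)+\mathcal E.$$
For $\beta=2^{-11}$, the coefficient of $HL$ is negative. ∎

## C Proofs of Propositions 3 and 4

In both instantiations $H\ge160JMm$. Therefore
$$d_j\ge8M2^j\ge8|F_{j,t}|. \tag{13}$$

**Proof of Proposition 3.** Here $|g_t[a]|\le1$. By (13), conditions (A1) and (A2) hold with $\xi=0$. Also $A_2\le T/4$. Lemma 1 bounds the regret by $O(H\ln K+T/H)$, and the choice of $H$ gives the claim. ∎

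**Proof of Proposition 4.** Let $\mathbb E_t$ denote expectation given $\tau$ and $Y_1,\dots,Y_{t-1}$. These variables determine $x_t$.

**Step 1: Independence.** Given these variables, $Y_t=a$ with probability $w_t[a]/2$. The vector $w_t$ is a function of $Y_1,\dots,Y_{t-1}$ alone. Hence the whole sequence $Y_{1:T}$ is independent of $\tau$. Conditionally on $Y_{1:T}$, the estimates are fixed and $\tau$ is uniform. Lemma 1 therefore applies whenever (A1) and (A2) hold.

**Step 2: Moments.** The definition of the estimates gives
$$\mathbb E_t\widehat\ell_t[a]=\frac{w_t[a]\ell_t[a]}{w_t[a]+\gamma}\le\ell_t[a],\qquad \mathbb E_t\widehat\ell_t[a]^2\le\frac2{w_t[a]},\qquad \langle w_t,\widehat\ell_t\rangle\le2.$$
Since $|g_t[a]|\le\langle w_t,\widehat\ell_t\rangle+\widehat\ell_t[a]$, we have $\mathbb EA_1\le2KT$. Since $\sum_aw_t[a]g_t[a]^2\le\sum_aw_t[a]\widehat\ell_t[a]^2$, we have $\mathbb EA_2\le KT/2$. By (1),
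$$\langle x_t,\ell_t-\mathbb E_t\widehat\ell_t\rangle\le\tfrac32\gamma K,\qquad \langle x_t,\widehat\ell_t\rangle\le3. \tag{14}$$

**Step 3: Verifying (A1) and (A2).** Let $N_s\in[0,1]$ be any adapted sequence. Since $e^x\le1+2x$ on $[0,1]$, the variable $\exp\big(\sum_s(N_s-2\mathbb E_sN_s)\big)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-e^{-\xi}$,
$$\sum_sN_s\le2\sum_s\mathbb E_sN_s+\xi. \tag{15}$$

First take $N_s=\frac\gamma2\widehat\ell_s[a]\,\mathbb I\{s\in F_{J,t}\}$. Using $|g_s[a]|\le2+\widehat\ell_s[a]$ and (13), inequality (15) gives
$$\sum_{s\in F_{J,t}}|g_s[a]|\le4|F_{J,t}|+\frac{2\xi}\gamma\le d_J.$$

Next fix $i\le T+1$, and let $I$ be the $i$-th segment of $a$, taken to be empty if it does not exist. Whether $s\in I$ is determined before the action of round $s$, and so is $\sigma_s$. Take $N_s=\sigma_s[a]\widehat\ell_s[a]\,\mathbb I\{s\in F_{j,t}\cap I\}$, which is at most $1/2$. If the segment exists, dividing (15) by $\sigma_I$ gives
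$$\sum_{s\in F_{j,t}\cap I}|g_s[a]|\le4|F_{j,t}|+\frac\xi{\sigma_I}\le d_j+\frac\xi{\sigma_I}.$$

Each action has at most $T+1$ segments. We have thus used (15) at most $KT+JKT(T+1)\le3T^4$ times. Both conditions hold with probability at least $1-1/T$.

**Step 4: Conclusion.** On the failure event, the regret on the estimates is at most $3T$ by (14). Combining Lemma 1 with Step 2 gives
$$R_T^{\pi_{\rm b}}\le O(H\ln K)+\frac{KT}{12H}+\frac{4J\xi KT}H+\frac32\gamma KT+3.$$
Since $\gamma=80J\xi/H$, this is $O(H\ln K+J\xi KT/H)$. The choice of $H$ gives the claim. ∎

## D Proofs of Theorems 1 and 2

**Lower bounds.** The lower bound in Theorem 1 follows from Proposition 1. That proposition also applies to bandit algorithms, and it gives $\Omega(MT/B)$ when $B\ge\sqrt{MT}$. In addition, every centralized bandit algorithm has worst-case regret $\Omega(\sqrt{KT})$ for $T\ge K$ (Auer et al., 2002, Theorem 5.1). A centralized learner can simulate any of our protocols, so the lower bound in Theorem 2 follows.

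**Upper bounds.** Without contacts, the clients can run independent copies of Hedge or EXP3. Summing their regrets and applying Cauchy–Schwarz gives $O(\sqrt{MT\ln K})$ and $O(\sqrt{MKT\ln K})$, respectively. The first bound is the first term of the minimum in Theorem 1.

Let $\rho=T/B\ge8$, and let $J$ be the smallest positive integer with $2^J\ge3(J+2)\rho$. Then $J=O(\ln\rho)$ and $m=2^J=O(\rho\ln\rho)$. Consequently,
$$JMm=O\Big(\frac{MT}B\ln^2\frac TB\Big). \tag{16}$$
There are three cases.

1. **$\max\{M,m\}\le T/m$.** By (2), Algorithm 1 makes at most $3(J+2)T/m\le B$ contacts. Propositions 3 and 4, together with (16), give both upper bounds.

2. **$Mm>T$.** The trivial regret bound $T$ suffices, by (16).

3. **$m^2>T$.** Use independent learners. Under full information, their regret is $O(m\sqrt{M\ln K})=O(Mm\ln K)$, which suffices by (16). Under bandit feedback, $B\ge\sqrt{MT}$ implies $M\le T/\rho^2<m^2/\rho^2=O(\ln^2\rho)$. Their regret is then $\widetilde O(\sqrt{KT})$. ∎
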